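# A short proof of local convergence of Anderson acceleration for a class of nonsmooth fixed-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf G$ be a contraction with constant $c$ in a Banach space, and suppose that near its fixed point it splits into a smooth part and a part with arbitrarily small Lipschitz constant. Bian, Chen, and Kelley proved that Anderson acceleration with bounded depth and bounded coefficients then converges locally with r-factor at most $c$. We give a short, self-contained proof by showing that one weighted maximum of the past residual norms converges q-linearly with q-factor $c$. The smooth part need only be differentiable at the fixed point. At depth one, the same one-step estimate gives local q-linear convergence of the residuals in any Banach space, without a bound on the coefficients.

**Key words.** Anderson acceleration, nonsmooth equations, fixed-point problems, local convergence

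**AMS subject classifications.** 65H10, 47J26

## 1. Introduction

This paper gives a short proof of the main theorem of Bian, Chen, and Kelley [2, Theorem 2.2] on the local convergence of Anderson acceleration [1] for nonsmooth contractions.

Anderson acceleration replaces the Picard step with an affine combination of recent function values. For an affine contraction with constant $c$, each step multiplies the residual norm by at most $c$ [9]. For a nonlinear map there is an additional error that depends on older residuals, and the residual norms need not decrease. We introduce a majorant of the residual norms that does decrease at every step, and the theorem follows from a single inequality for it.

The complete proof consists of Lemmas 2.1 and 2.2 and the argument in subsection 2.2. It uses no result from the literature.

### 1.1. Notation and problem setting

We seek a solution of $\mathbf u=\mathbf G(\mathbf u)$ in a Banach space $X$.

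**Assumption 1.1.** $\mathbf G$ is Lipschitz continuous with constant $c\in(0,1)$ on a closed convex set $B\subset X$ and has a fixed point $\mathbf u^*\in B$.

We write $\mathbf F(\mathbf u)=\mathbf G(\mathbf u)-\mathbf u$, $\mathbf e=\mathbf u-\mathbf u^*$, and $B(\rho)=\{\mathbf u:\|\mathbf e\|<\rho\}$. The triangle inequality gives

$$
(1-c)\|\mathbf e\|\le\|\mathbf F(\mathbf u)\|\le(1+c)\|\mathbf e\|\qquad(\mathbf u\in B). \tag{1.1}
$$

For the iterates we put $\mathbf e_k=\mathbf u_k-\mathbf u^*$, $\mathbf F_k=\mathbf F(\mathbf u_k)$, and $r_k=\|\mathbf F_k\|$. We exclude the trivial case $\mathbf u_0=\mathbf u^*$.

> **Anderson($m$).** Given $\mathbf u_0$, for $k=0,1,\dots$:
>
> 1. Select $0\le m_k\le\min(m,k)$ and let $J_k=\{k-m_k,\dots,k\}$.
> 2. Find coefficients $\alpha_j^k$, $j\in J_k$, that sum to one and minimize $\|\sum_j\alpha_j^k\mathbf F_j\|$.
> 3. Set $\mathbf u_{k+1}=\sum_j\alpha_j^k\mathbf G(\mathbf u_j)$.

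All sums over $j$ run over the window $J_k$. The first step is $\mathbf u_1=\mathbf G(\mathbf u_0)$. As in [2, 9], we require only the following of the coefficients.

**Assumption 1.2.** At every step,

1. $\|\sum_j\alpha_j^k\mathbf F_j\|\le r_k$,
2. $\sum_j\alpha_j^k=1$, and
3. $\sum_j|\alpha_j^k|\le M$, where $M$ is a fixed constant.

Every minimizer satisfies parts 1 and 2, and part 2 forces $M\ge1$. In [2], part 3 is printed with a constant $M_\alpha$ and with the oldest coefficient left out of the sum. By part 2, that version implies ours with $M=1+2M_\alpha$.

### 1.2. Previous results

#### 1.2.1. Smooth maps and splittings

Toth and Kelley [9] proved local r-linear convergence under Assumptions 1.1 and 1.2 for Lipschitz continuously differentiable maps. Chen and Kelley [4] reduced the smoothness requirement to continuous differentiability.

The proof in [2] extends this analysis to split maps. It introduces the auxiliary point $\sum_j\alpha_j^k\mathbf u_j$ and writes $\mathbf F_{k+1}$ as a sum of three terms. One of these is estimated by an argument from [4] that uses the modulus of continuity of the derivative. An induction then gives $r_k\le L\hat c^{\,k}r_0$ for a target rate $\hat c\in(c,1)$, under smallness conditions that depend on $\hat c$.

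#### 1.2.2. Differentiability at the fixed point

Several papers assume a derivative only at $\mathbf u^*$. Ouyang, Tao, Milzarek, and Deng [7] do so for a regularized method, and Quartz, Liu, and De Sterck [8] do so for Anderson(1) in Hilbert space. Lerman and Zhang [5, Theorem 7.1 and section S7.3] do so for Anderson($m$) in $\mathbb R^n$ with constrained coefficients, and obtain faster rates under an additional condition on the derivative. They represent the new residual as the derivative applied to the mixed residual, plus a remainder. Our identity (2.3) is a representation of this kind.

The closest proof of the rate $c$, and the shortest we know, is that of Bian and Li [3, Theorems 2.7 and 2.10] for a safeguarded method in $\mathbb R^n$. They first obtain convergence from the safeguard. They then use the auxiliary point to derive

$$
r_{k+1}\le c\,r_k+o(W_k),\qquad W_k=\max_{j\in J_k}r_j .
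$$

Finally they run a separate induction for each target rate $c+\epsilon$. A decrease of $W_k$ is guaranteed only once every $m+1$ steps, so its decrease alone gives the r-factor $c^{1/(m+1)}$ rather than $c$.

We replace $W_k$ with

$$
V_k=\max_{0\le j\le k}c^{\,k-j}r_j \tag{1.2}
$$

and show that $V_{k+1}\le(c+o(1))V_k$ as $V_k\to0$. This one inequality keeps the iterates in the domain, proves convergence, and gives the rate. No auxiliary point, modulus of continuity, or second induction is needed.

Comparison with a geometric sequence is a standard device for inequalities with delay (see, e.g., [6]), and it underlies the inductions in [2, 3, 4, 9]. The simplification here comes from taking the weight to be $c$ itself, so that $V_k$ does not depend on a target rate.

## 2. Convergence results for split maps

**Assumption 2.1.** There is $\bar\rho>0$ with $B(\bar\rho)\subset B$ such that, for each $\tau\in(0,\bar\rho)$, we can write $\mathbf G=\mathbf G_S^\tau+\mathbf G_N^\tau$ on $B(\tau)$, where

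1. $\mathbf G_S^\tau$ is Fréchet differentiable at $\mathbf u^*$,
2. $\mathbf G_N^\tau$ is Lipschitz continuous on $B(\tau)$ with constant $\sigma(\tau)$, and
3. $\sigma(\tau)\to0$ as $\tau\to0$.

This is implied by [2, Assumption 2.1], which also asks that the maps $\mathbf G_S^\tau$ be continuously differentiable on $B(\bar\rho)$ with a common modulus of continuity.

Call a pair $(\eta,\rho)$ of positive numbers *admissible* if $B(\rho)\subset B$ and there is a bounded linear operator $\mathbf A$ such that

$$
\mathbf G(\mathbf u)=\mathbf u^*+\mathbf A\mathbf e+\mathbf N(\mathbf u),\qquad
\|\mathbf N(\mathbf u)\|\le\eta\|\mathbf e\|\qquad(\mathbf u\in B(\rho)). \tag{2.1}
$$

**Lemma 2.1.** *Under Assumptions 1.1 and 2.1, every $\eta>0$ belongs to an admissible pair.*

*Proof.* Choose $\tau$ with $\sigma(\tau)<\eta$ and let $\mathbf A=(\mathbf G_S^\tau)'(\mathbf u^*)$. Since $\mathbf u^*=\mathbf G(\mathbf u^*)$,

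$$
\mathbf N(\mathbf u)=\big[\mathbf G_S^\tau(\mathbf u)-\mathbf G_S^\tau(\mathbf u^*)-\mathbf A\mathbf e\big]+\big[\mathbf G_N^\tau(\mathbf u)-\mathbf G_N^\tau(\mathbf u^*)\big].
$$

The first bracket is $o(\|\mathbf e\|)$, and the second has norm at most $\sigma(\tau)\|\mathbf e\|$. Hence (2.1) holds for small $\rho$. ∎

The next lemma estimates one step in terms of $s_k=\sum_j|\alpha_j^k|\,r_j$.

**Lemma 2.2.** *Let Assumption 1.1 and parts 1 and 2 of Assumption 1.2 hold, and let $(\eta,\rho)$ be admissible. Suppose that $s_k<(1-c)\rho$, and that $\mathbf u_j\in B$ and $r_j<(1-c)\rho$ for all $j\in J_k$. Then $\mathbf u_{k+1}\in B(\rho)$ and*

$$
r_{k+1}\le c\,r_k+\frac{2\eta}{1-c}\,s_k. \tag{2.2}
$$

*Proof.* By (1.1), $\mathbf u_j\in B(\rho)$ for $j\in J_k$, and $\sum_j|\alpha_j^k|\|\mathbf e_j\|\le s_k/(1-c)$. Therefore

$$
\|\mathbf e_{k+1}\|=\Big\|\sum_j\alpha_j^k\big(\mathbf G(\mathbf u_j)-\mathbf u^*\big)\Big\|\le\frac{c\,s_k}{1-c}<\rho .
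$$

Let $\bar{\mathbf F}=\sum_j\alpha_j^k\mathbf F_j=\mathbf u_{k+1}-\sum_j\alpha_j^k\mathbf u_j$. Substituting (2.1) into $\mathbf F_{k+1}=\mathbf G(\mathbf u_{k+1})-\sum_j\alpha_j^k\mathbf G(\mathbf u_j)$ gives

$$
\mathbf F_{k+1}=\mathbf A\bar{\mathbf F}+\mathbf N(\mathbf u_{k+1})-\sum_j\alpha_j^k\mathbf N(\mathbf u_j). \tag{2.3}
$$

Contractivity and (2.1) give $\|\mathbf A\mathbf e\|\le(c+\eta)\|\mathbf e\|$ for $\|\mathbf e\|<\rho$, so $\|\mathbf A\|\le c+\eta$. Since $\|\bar{\mathbf F}\|\le\min(r_k,s_k)$, taking norms in (2.3) yields

$$
r_{k+1}\le(c\,r_k+\eta s_k)+\frac{\eta c\,s_k}{1-c}+\frac{\eta s_k}{1-c},
$$

which is (2.2). ∎

It remains to bound $s_k$. We bound it by a multiple of $r_k$ when $m=1$, and by a multiple of $V_k$ in general. Subsections 2.1 and 2.2 are independent of each other.

### 2.1. Anderson(1)

The following result contains [2, Theorem 2.1], where $X$ is a Hilbert space. The coefficient estimate in its proof adapts those in [9] and [3, Theorem 2.11], with the triangle inequality in place of the least squares formula.

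**Theorem 2.1.** *Let $m=1$, and let Assumptions 1.1 and 2.1 and parts 1 and 2 of Assumption 1.2 hold. If $\|\mathbf e_0\|$ is small enough, then the iterates stay in $B$ and converge to $\mathbf u^*$. Either $\mathbf u_k=\mathbf u^*$ for all large $k$, or*

$$
\limsup_{k\to\infty}\frac{r_{k+1}}{r_k}\le c .
$$

*Proof.* Put $\theta=(1+c)/2$ and $K_1=18/(1-c)^2$. Suppose that $\mathbf u_0,\dots,\mathbf u_k\in B$ and, if $k\ge1$, that $r_k\le\theta r_{k-1}$.

If $m_k=0$, then $s_k=r_k$. If $m_k=1$, write $\alpha=\alpha_{k-1}^k$. Since $\|\mathbf F_k+\alpha(\mathbf F_{k-1}-\mathbf F_k)\|\le r_k$, we have

$$
(1-\theta)|\alpha|r_{k-1}\le|\alpha|\,\|\mathbf F_{k-1}-\mathbf F_k\|\le2r_k ,
$$

and so $s_k\le r_k+2|\alpha|r_{k-1}\le9r_k/(1-c)$. In both cases Lemma 2.2 shows, for every admissible pair $(\eta,\rho)$, that

$$
K_1\max_{j\in J_k}r_j\le\rho\quad\Longrightarrow\quad\mathbf u_{k+1}\in B\ \text{ and }\ r_{k+1}\le(c+K_1\eta)r_k. \tag{2.4}
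$$

Fix an admissible pair $(\eta_0,\rho_0)$ with $c+K_1\eta_0\le\theta$, and let $\|\mathbf e_0\|\le\rho_0/(2K_1)$. Then $\mathbf u_0\in B$ and $K_1r_0\le\rho_0$. By induction, (2.4) gives $\mathbf u_{k+1}\in B$ and $r_{k+1}\le\theta r_k$ for all $k$. Thus $r_k\to0$, and $\mathbf u_k\to\mathbf u^*$ by (1.1). For any admissible pair, the premise of (2.4) therefore holds for all large $k$. By Lemma 2.1 we may let $\eta\to0$. ∎

### 2.2. General depth

The next theorem contains the main result of [2].

**Theorem 2.2.** *Let Assumptions 1.1, 1.2, and 2.1 hold. There is $\delta>0$, depending only on the problem and on $m$ and $M$, such that for $\|\mathbf e_0\|\le\delta$ the Anderson($m$) iterates stay in $B$, converge to $\mathbf u^*$, and satisfy*

$$
\limsup_{k\to\infty}\Big(\frac{\|\mathbf F(\mathbf u_k)\|}{\|\mathbf F(\mathbf u_0)\|}\Big)^{1/k}\le c,\qquad
\limsup_{k\to\infty}\Big(\frac{\|\mathbf e_k\|}{\|\mathbf e_0\|}\Big)^{1/k}\le c. \tag{2.5}
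$$

*Proof.* Put $K=2M/\big((1-c)c^m\big)$, and suppose that $\mathbf u_0,\dots,\mathbf u_k\in B$. By (1.2),

$$
r_k\le V_k,\qquad r_j\le c^{-m}V_k\quad(j\in J_k),\qquad s_k\le Mc^{-m}V_k=\tfrac12(1-c)KV_k .
$$

Since $V_{k+1}=\max(r_{k+1},cV_k)$, Lemma 2.2 shows, for every admissible pair $(\eta,\rho)$, that

$$
KV_k\le\rho\quad\Longrightarrow\quad\mathbf u_{k+1}\in B\ \text{ and }\ V_{k+1}\le(c+K\eta)V_k. \tag{2.6}
$$

Fix an admissible pair $(\eta_0,\rho_0)$ with $\theta=c+K\eta_0<1$, and let $\delta=\rho_0/(2K)$. Then $\mathbf u_0\in B$, and $KV_0=Kr_0\le\rho_0$ by (1.1). By induction, (2.6) gives $\mathbf u_k\in B$ and $V_k\le\theta^kV_0$ for all $k$.

For any admissible pair, the premise of (2.6) therefore holds for all large $k$, and so $\limsup_k V_k^{1/k}\le c+K\eta$. By Lemma 2.1 we may let $\eta\to0$. Since $(1-c)\|\mathbf e_k\|\le r_k\le V_k$, convergence and (2.5) follow. ∎

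Because $V_{k+1}\ge cV_k>0$, the proof also shows that $V_{k+1}/V_k\to c$.

The induction can begin at any index $k_0$ with $\mathbf u_0,\dots,\mathbf u_{k_0}\in B$ and $KV_{k_0}\le\rho_0$, however those iterates were produced. This covers the warm starts allowed in the proof in [2].

*Remark 2.1.* Assumption 2.1 holds exactly when $\mathbf u^*$ is interior to $B$ and $\mathbf G$ is Fréchet differentiable at $\mathbf u^*$. In one direction, take $\mathbf G_N^\tau=0$. In the other, the operators in (2.1) for two admissible pairs satisfy $\|\mathbf A_\eta-\mathbf A_{\eta'}\|\le\eta+\eta'$. They therefore converge in norm as $\eta\to0$ to some $\mathbf A_0$, with $\|\mathbf A_\eta-\mathbf A_0\|\le\eta$. Then (2.1) holds with $\mathbf A_0$ and $2\eta$ in place of $\mathbf A$ and $\eta$, so $\mathbf A_0=\mathbf G'(\mathbf u^*)$. This connects the setting of [2] with that of subsection 1.2.2. The proofs above do not use it.

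### 2.3. Approximations

For discretized problems, $\sigma(\tau)$ may be small without tending to zero. Following [2], we replace part 3 of Assumption 2.1 with

$$
\limsup_{\tau\to0}\sigma(\tau)=\bar\sigma. \tag{2.7}
$$

**Theorem 2.3.** *Let $K_1$ and $K$ be as above, and replace part 3 of Assumption 2.1 with (2.7).*

1. *If $K_1\bar\sigma<(1-c)/2$, then Theorem 2.1 holds with the bound $c+K_1\bar\sigma$ in place of $c$.*
2. *If $K\bar\sigma<1-c$, then Theorem 2.2 holds with the bound $c+K\bar\sigma$ in place of $c$ in (2.5).*

*Proof.* The proof of Lemma 2.1 applies to every $\eta>\bar\sigma$. In each part, the condition on $\bar\sigma$ allows us to choose $\eta_0>\bar\sigma$ as the earlier proof requires. In the last step of that proof, let $\eta\downarrow\bar\sigma$. ∎

This recovers the two remaining results of section 2 of [2], which give the factor $c+\bar\sigma^q$ for a fixed $q\in(0,1)$.

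Theorem 2.3 of [2] assumes $\bar\sigma^q<1-c$ and $\bar\sigma^{1-q}<(1-c)c^m/(8M_\alpha)$. Taking $M_\alpha$ to bound the full sum of the $|\alpha_j^k|$, as the proofs there do, we get $K\bar\sigma\le\bar\sigma^q/4$, and part 2 applies. Theorem 2.4 of [2] concerns $m=1$ and sufficiently small $\bar\sigma$. It follows from part 1, since $K_1\bar\sigma\le\bar\sigma^q$ for small $\bar\sigma$.

## 3. Examples

We check the hypotheses for two maps of the kinds studied in [2, section 3], without constructing a splitting. In both we assume that Assumption 1.1 holds and that $u^*$ is interior to $B$.

Let $t_+=\max(t,0)$, let $\chi$ denote an indicator function and $\mu$ Lebesgue measure, and let $b\in C[0,1]$. For real $w$ and $h$,

$$
\big|(w+h)_+-w_+-\chi_{\{w>0\}}h\big|\le|h|\,\chi_{\{|w|\le|h|\}}. \tag{3.1}
$$

### 3.1. Nonsmoothness outside the integral

Let $X=L^2[0,1]$ and $G(u)=(H(u)+b)_+$, where $H:L^2\to C[0,1]$ is Fréchet differentiable at $u^*$. For some $L$, we have $\|H(u)-H(u^*)\|_\infty\le L\|e\|_2$ near $u^*$. Put $w=H(u^*)+b$ and $Ae=\chi_{\{w>0\}}H'(u^*)e$. By (3.1),

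$$
\|G(u)-u^*-Ae\|_2\le L\,\mu\{|w|\le L\|e\|_2\}^{1/2}\,\|e\|_2+o(\|e\|_2).
$$

If $\mu\{w=0\}=0$, then $G$ is differentiable at $u^*$, and Assumption 2.1 holds.

### 3.2. Nonsmoothness inside the integral

Let $X=C[0,1]$ and $G(u)=\mathcal G((u+b)_+)$, where $\mathcal G$ is an integral operator with continuous kernel $g$. Put $w=u^*+b$ and $Ae=\mathcal G(\chi_{\{w>0\}}e)$. By (3.1),

$$
\|G(u)-u^*-Ae\|_\infty\le\|g\|_\infty\,\mu\{|w|\le\|e\|_\infty\}\,\|e\|_\infty ,
$$

so Assumption 2.1 again holds if $\mu\{w=0\}=0$.

If in addition $\mu\{|w|\le t\}=O(t)$ as $t\to0$, then for some $C>0$ the pair $(C\rho,\rho)$ is admissible for all small $\rho$. Under the hypotheses of Theorem 2.2, taking $\rho=KV_k$ in (2.6) gives $V_{k+1}\le(c+CK^2V_k)V_k$ for large $k$. Since $\sum_kV_k<\infty$, the sequence $c^{-k}V_k$ is bounded. Thus (2.5) sharpens to $\|F(u_k)\|_\infty=O(c^k)$.

## 4. Conclusions

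For contractions satisfying Assumption 2.1 and coefficients satisfying Assumption 1.2, local convergence of Anderson($m$) with r-factor at most $c$ follows from the one-step estimate (2.2) and the weighted maximum (1.2). The same estimate gives the depth-one and approximate results of [2]. For $m\ge2$ the bound on the coefficients remains a hypothesis, and an example of Lerman and Zhang [5, Theorem S7.2] shows that it cannot simply be omitted.
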